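# Pricing a Low-regret Seller with Unequal Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Heidari, Mahdian, Syed, Vassilvitskii and Yazdanbod (2016) study an ad exchange that buys from a publisher whose regret is of order $T^\gamma$. Their main theorem bounds both the exchange's lost rounds and its overpayment by $O(T^{(1+\gamma)/2}\log T)$, using a binary search. We obtain this guarantee from one telescoping sum, for a rule that raises the price by $\epsilon$ after a rejection and lowers it by $\epsilon^2$ after an acceptance. A change of algorithm is necessary to cover every $\gamma$: we show that the binary search meets the guarantee above a threshold $\gamma^*\approx0.54$, and fails below it however it is tuned.

## 1. Introduction

A publisher who cannot see prices in advance may let a bandit algorithm decide which ad exchange receives each impression. An exchange would like to win almost every impression while paying barely more than its competitors. It sees the publisher's choices, but never the competing prices.

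The difficulty is that the seller's regret can be negative. Whenever she turns down a low offer she earns credit, which she may later spend on turning down good ones. Heidari et al. (2016) respond with a binary search whose phases grow geometrically, so that each phase outweighs the credit from earlier ones. Their proof tunes the phase lengths, shows inductively that the search interval contains the right price, and then analyzes an exploitation phase.

We adjust the price after every round instead, and never need any particular price to be accurate. The resulting proof has no phases, search interval or estimate of the competing price. Our Theorem 1 is their Theorem 1 with this rule in place of the binary search, and its entire proof is in Section 4.

Section 6, which that proof does not use, returns to the original algorithm. It gives a short proof of the original statement for $\gamma>\gamma^*$ and a counterexample for $\frac12\le\gamma<\gamma^*$.

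### 1.1. Related Work

The closest technique is that of Zhang, Lin, Chen and Sandholm (2025). They identify negative regret as the obstacle to binary search, and overcome it by running projected gradient descent on payments. They show that the average payment is an approximate equilibrium strategy of a zero-sum game, deduce an estimate of the agent's utilities, and steer the agent in a second stage, in a model with signals. Their rate corresponds to $\gamma=\frac12$. Our rule is also projected gradient descent, and our telescoping sum is the standard one of Zinkevich (2003). What we add is that, with unequal steps, this sum directly bounds both quantities of interest. The equilibrium, the estimate and the second stage all become unnecessary.

Other analyses of binary search avoid negative regret by assuming more. Scheid et al. (2024) require low regret within each batch, and Yorulmaz and Başar (2026) require it within each context announced by the principal.

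Unequal steps are an old way to track a quantile, as in the weighted up-down method (Kaernbach, 1991) and adaptive conformal inference (Gibbs & Candès, 2021). Heidari et al. themselves propose a heuristic with unequal multiplicative steps and leave its analysis open. Our rule is an additive, fixed-step relative of that heuristic.

## 2. Model

We use the model of Heidari et al. In each round $t=1,\dots,T$, we (buyer $A$) set a price $p_t$, and the seller selects either us or an outside option $B$. She sees only the price of the buyer she selects, and only after selecting. We see only her choice. The outside price $p^B_t$ is drawn from an unknown distribution on $[0,1]$ with mean $\mu$, independently of the past and of her current choice.

Let $A_t$ and $B_t$ be the sets of rounds up to $t$ in which she selects $A$ (*accepts*) and $B$ (*rejects*). Her regret is

$$R(t)=\max\Big\{\sum_{s\in B_t}(p_s-p^B_s),\ \sum_{s\in A_t}(p^B_s-p_s)\Big\}.$$

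Her strategy has low regret: there are constants $c$ and $\gamma<1$ such that, however the buyers set their prices, for each $t$ and $\delta\in(0,\frac12]$,

$$R(t)<c\,t^\gamma\log(1/\delta)\quad\text{with probability at least }1-\delta. \tag{1}$$

Such a strategy necessarily has $\gamma\ge\frac12$. Indeed, if both buyers' prices are independent fair coin flips, any seller earns $T/2$ in expectation, while the better buyer's total has expectation $T/2+\Omega(\sqrt T)$. As in the original theorem, we know $T$ and $\gamma$.

Define

$$N=|B_T|,\qquad E(t)=\sum_{s\in A_t}(p_s-\mu),\qquad S(t)=\sum_{s\in B_t}(p_s-\mu),$$

and write $E=E(T)$ and $S=S(T)$. Thus $N$ is the number of times we are **not selected**, and $E$ is our **extra payment**. If we value the good at $v>\mu$, our own regret is $(v-\mu)N+E$.

## 3. Algorithm

The rule takes a large step up after a rejection and a small step down after an acceptance. Its prices stay in $[0,1+T^{-(1-\gamma)/2}]$, the range that the binary search also uses.

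**Up-Down Pricing Algorithm**

1. Set $\epsilon=T^{-(1-\gamma)/2}$ and $p_1=1$.
2. In round $t$, offer $p_t$.
   - If the seller rejects, set $p_{t+1}=\min\{p_t+\epsilon,\ 1+\epsilon\}$.
   - If she accepts, set $p_{t+1}=\max\{p_t-\epsilon^2,\ 0\}$.

## 4. Analysis

**Theorem 1.** *Run the Up-Down algorithm for $T$ rounds against a seller satisfying (1). With probability at least $1-3/T$, both $N$ and $E$ are at most*

$$O\big(T^{\frac{1+\gamma}{2}}\log T\big).$$

**Proof.** We first replace the outside prices by their mean. By the definition of regret,

$$S(t)\le R(t)+\sum_{s\in B_t}(p^B_s-\mu),\qquad -E(t)\le R(t)+\sum_{s\in A_t}(\mu-p^B_s).$$

Both sums are martingales with increments in $[-1,1]$. By Azuma's inequality, each exceeds $\sqrt{2t\log T}$ with probability at most $1/T$. Together with (1), this shows that for any fixed $t$, with probability at least $1-3/T$,

$$\max\{S(t),-E(t)\}\le\rho(t):=c\,t^\gamma\log T+\sqrt{2t\log T}=O(t^\gamma\log T). \tag{2}$$

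Assume that (2) holds at $t=T$.

Now let $\Phi_t=(p_t-\mu-\epsilon)^2$. Clipping a price to $[0,1+\epsilon]$ cannot move it away from $\mu+\epsilon$. Expanding the square therefore gives

$$\Phi_{t+1}-\Phi_t\le\begin{cases}2\epsilon(p_t-\mu)-\epsilon^2&\text{after a rejection,}\\[2pt] -2\epsilon^2(p_t-\mu)+2\epsilon^3+\epsilon^4&\text{after an acceptance.}\end{cases}$$

Sum over $t$. Since $\Phi_1\le1$, $\Phi_{T+1}\ge0$ and $\epsilon\le1$, we get $-1\le2\epsilon S-\epsilon^2N-2\epsilon^2E+3\epsilon^3T$, that is,

$$N+2E\ \le\ \frac1{\epsilon^2}+\frac{2S}{\epsilon}+3\epsilon T. \tag{3}$$

As $S\le\rho(T)$ and $\gamma\ge\frac12$, the right-hand side is at most $O(T^{(1+\gamma)/2}\log T)$. This bounds $E$ because $N\ge0$, and it bounds $N$ because $E\ge-\rho(T)$. ∎

## 5. Extensions

**Weaker assumptions.** The proof uses (1) only at $t=T$ with $\delta=1/T$, and only for the run that actually takes place. The algorithm does not need to know $c$.

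**A smaller logarithm.** Inequality (3) holds for every $\epsilon\in(0,1]$. For large $T$, taking $\epsilon=\sqrt{T^{\gamma-1}\log T}$ improves both bounds to $O(T^{(1+\gamma)/2}\sqrt{\log T})$.

## 6. The Binary Search Algorithm

The algorithm of Heidari et al. has a parameter $\theta>0$ and positive integer phase lengths $f(k)$. It maintains an interval $[l_k,u_k]$ of width $w_k=(2/3)^k$, starting from $[0,1]$. While $w_k>T^{-\theta}$, phase $k$ offers the midpoint for $f(k)$ rounds. If more than half of these offers are accepted, the top third of the interval is discarded. Otherwise the bottom third is discarded. After the last phase, the algorithm offers the final upper endpoint plus $T^{-\theta}$. (The printed pseudocode interchanges the two updates. We follow the direction used in their proof.)

Their proof needs a constant $\lambda$ to be positive. With their parameters this requires $(3/2)^{\gamma/(1-\gamma)}>7$, and hence $\gamma>0.82$. To find the true range, define, for $j\ge1$ and $b>\frac32$,

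$$a_j=\tfrac12\big(\tfrac32\big)^j-\tfrac23\ge\tfrac1{12},\qquad h(b)=\frac1{12}-\sum_{j\ge1}a_jb^{-j}=\frac{2b^2-7b-3}{12(2b-3)(b-1)}.$$

The function $h$ is negative below $\beta^*=(7+\sqrt{73})/4$ and positive above it. Let $\gamma^*\approx0.54$ solve $(3/2)^{(1+\gamma^*)/(1-\gamma^*)}=\beta^*$. Throughout this section $T$ is large.

The next proof keeps the original outline, but uses a sharper bound on the seller's credit.

**Proposition 2.** *If $\gamma>\gamma^*$, then for suitable $f$ and $\theta$ the binary search has $N,E\le O(T^{(1+\gamma)/2}\log T)$ with probability $1-O(\log T/T)$.*

**Proof.** Fix $\beta$ with $\max\{\beta^*,(3/2)^{1/(1-\gamma)}\}<\beta<(3/2)^{(1+\gamma)/(1-\gamma)}$, and set

$$\theta=\tfrac{1-\gamma}2,\qquad f(0)=\lceil(\log T)^{2/(1-\gamma)}\rceil,\qquad f(k+1)=\lceil\beta f(k)\rceil.$$

Then $f(k)=\Theta(\beta^kf(0))$, so phase $k$ ends at a fixed time $t_k=O(f(k))$, and the phases have total length $L=O(T^{(1+\gamma)/2})$. Also $f(k)^{1-\gamma}w_k\ge\log^2T$, so $\rho(t_k)=O(f(k)w_k/\log T)$. With the stated probability, (2) holds at $T$ and at every $t_k$.

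Suppose phase $k$ raises the lower endpoint above $\mu$. Then it contains at least $f(k)/2$ rejections of a price above $\mu+w_k/6$. Since $\mu<l_{k+1}\le u_{k-j}-w_{k+1}$, the price in phase $k-j$ was at least $\mu-a_jw_k$. Hence

$$S(t_k)\ge\frac{f(k)w_k}{12}-\sum_{j=1}^kf(k-j)a_jw_k\ge h(\beta)f(k)w_k,$$

contradicting (2). Symmetrically, with $-E$ in place of $S$, no phase lowers the upper endpoint below $\mu$.

The final price thus exceeds $\mu$ by between $T^{-\theta}$ and $2T^{-\theta}$, so $E\le L+2T^{1-\theta}$. If this price is rejected $y$ times, then

$$\rho(T)\ge S\ge yT^{-\theta}-\sum_kf(k)w_k\ge(y-3L)T^{-\theta},$$

because the terms $f(k)w_k$ at least double and the last is at most $\frac32LT^{-\theta}$. Therefore $N\le L+y\le4L+T^\theta\rho(T)$. ∎

**Proposition 3.** *Let $\frac12\le\gamma<\gamma^*$, and let $c$ be a sufficiently large absolute constant. No choice of $f$ and $\theta$, even depending on $T$, gives the conclusion of Proposition 2 for all outside distributions and all sellers satisfying (1).*

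**Proof.** Suppose some choice does. Put $m=T^{(1+\gamma)/2}\log^2T$, so that $N,E\le o(m)$ with probability $1-O(\log T/T)$. We use constant outside prices, for which $R(t)=\max\{S(t),-E(t)\}$. We also use the bandit algorithm EXP3-IX, which for prices in $[0,2]$ satisfies (1) with exponent $\frac12$ and an absolute constant (Neu, 2015, Theorem 1). Let $K$ be the largest integer with $w_K\ge m/T$.

*Phases $0,\dots,K$ are completed within $m$ rounds.* When $\mu=0$, every price is at least $T^{-\theta}/2$, so $N+E\ge T^{1-\theta}/2$. This forces $T^{-\theta}<m/T$, so all these phases are scheduled. When $\mu=1$, their prices are at most $\mu-m/(2T)$. If they lasted more than $m$ rounds, an EXP3-IX seller would, with probability at least $1-1/T$, accept only $O(T\log T/\sqrt m)=o(m)$ of the first $m$ offers. This would give $N\ge m/2$.

*Some phase is too short.* Fix $b$ with $(3/2)^{(1+\gamma)/(1-\gamma)}<b<\beta^*$, and let $k\le K$ minimize $f(k)b^{-k}$. Then $f(k-j)\ge b^{-j}f(k)$ for $j\le k$. Since $(3/2)^K=\Theta(T/m)$, we have $b^{-k}\le f(K)b^{-K}\le mb^{-K}\to0$, so $k\to\infty$. As $h(b)<0$, there is a constant $\sigma\in(0,\frac1{12}]$ such that, for large $T$,

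$$\tfrac12f(k)\big(\tfrac16+\sigma\big)\le\sum_{j=1}^kf(k-j)(a_j-\sigma). \tag{4}$$

*The seller.* Set $\mu=1-(\frac23+\sigma)w_k$. Call a round of phase $i\le k$ *scripted* if $A$ offers $1-w_i/2$ and $B$ offers $\mu$. Our scripted price is $\mu-(a_j-\sigma)w_k$ in phase $k-j$, and $\mu+(\frac16+\sigma)w_k$ in phase $k$.

Using independent coins, the seller accepts in round $t$ with probability $1/(2\sqrt t)$ before phase $k$, and with probability $\frac12$ during phase $k$. She switches permanently to a fresh copy of EXP3-IX when phase $k$ ends, or earlier if she sees an unscripted price.

To check (1) against arbitrary prices, fix $t$ and $\delta$. Her regret is bounded by three contributions, each at most $O(\sqrt t\log(1/\delta))$ with probability at least $1-\delta/3$:

- The first is the regret her coins would produce, up to the switch, on scripted prices. On those prices, $S(s)$ and $-E(s)$ are sums of independent bounded terms. By (4), their means are at most $\sum_{r\le s}1/(2\sqrt r)\le\sqrt s$. The maximal form of Azuma's inequality bounds them simultaneously for all $s\le t$ through phase $k$.
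- The second is $O(1)$ for each unscripted round before the switch. Each such round triggers the switch with conditional probability at least $1/(2\sqrt t)$.
- The third is the regret of EXP3-IX after the switch.

*The failure.* Against the binary search, each scripted phase discards the bottom third with probability at least $\frac12$, and this keeps the next phase on script. So with probability at least $2^{-k-1}\ge w_K^2/2\ge T^{-1/2}/2$, we reach $l_{k+1}=1-w_{k+1}=\mu+\sigma w_k$. At least $T-m$ rounds remain, and each adds at least $\sigma m/T$ to $N+E$. By (1), the earlier rounds contribute at least $-O(\sqrt T\log T)$, except with probability $1/T$. Thus $N+E=\Omega(m)$ with probability $\Omega(T^{-1/2})$, a contradiction. ∎

## 7. Future Directions

Theorem 1 covers every admissible $\gamma$. For the binary search, we have not decided the single value $\gamma=\gamma^*$. It would also be interesting to know whether a similar potential can handle the multiplicative, time-varying heuristic of Heidari et al., which needs no knowledge of $T$.
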